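\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathscr F}
\newcommand{\Si}{\mathscr S}
\newcommand{\Pe}{\mathscr P}
\newcommand{\Qi}{\mathscr Q}
\newcommand{\Wh}{\mathscr W}
\newcommand{\Ee}{\mathscr E}
\newcommand{\Ga}{\mathscr G}
\newcommand{\No}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dk}{D_n^{\mathrm{known}}}
\newcommand{\Dl}{D_n^{\mathrm{latent}}}

\title[Volatility thresholds for asymptotic equivalence]{Volatility thresholds for the asymptotic equivalence of inhomogeneous jump diffusions and white noise}
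\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mariucci showed that, for inference on the drift, a time inhomogeneous jump diffusion sampled at high frequency is asymptotically equivalent to Gaussian white noise when the volatility is known and Lipschitz. We determine how far this hypothesis can be weakened, for equidistant samples, $\alpha$-H\"older drifts and integer-valued jumps. Our lower bounds hold for every jump law. The volatility is bounded above and away from zero and has regularity $\gamma$, with $\alpha,\gamma\in(0,1]$. When it is known, we find the exact order of the worst-case Le Cam distance. When it is an unobserved process, independent of the driving noise and with an arbitrary given law, we find this order up to a logarithmic factor, provided that $\gamma\le1/2$ or the noise level is not too small. On the unit interval, at noise level $n^{-1/2}$, equivalence holds uniformly if and only if $\alpha>1/2$ and $\gamma>1/(8\alpha+4)$ in the first case, and if and only if $\alpha>1/2$ and $\gamma>1/(8\alpha+2)$ in the second.
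\end{abstract}

\maketitle

\section*{Introduction}

Let $X$ be the real-valued process
\begin{equation}\label{X}
X_t=\eta+\int_0^tf(s)\,ds+\varepsilon_n\int_0^t\sigma(s)\,dW_s+\sum_{i=1}^{N_t}Y_i,\qquad t\in[0,T_n],
\end{equation}
where:
\begin{itemize}
\item $W$ is a Brownian motion, $N$ is a Poisson process with locally integrable intensity $\lambda(\cdot)$, and the $Y_i$ are i.i.d.\ with law $G$;
\item the volatility $\sigma$ is a positive continuous process with law $\nu$, so that a known volatility corresponds to a Dirac mass;
\item $\eta$, $\sigma$, $W$, $N$ and $(Y_i)$ are independent;
\item $T_n\ge1$ and $0<\varepsilon_n\le1$;
\item the parameter $f$ ranges over a H\"older ball $\F$ of exponent $\alpha\in(0,1]$.
\end{itemize}
The process is sampled at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T_n/n\to0$. We write $\Qi_n^\nu$ for the experiment generated by this sample, $\Pe_n^\nu$ for the one generated by the whole path, and $\Wh_n^\nu$ for the one generated by
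\begin{equation}\label{wn}
dy_t=f(t)\,dt+\varepsilon_n\sigma(t)\,dW_t,\qquad y_0=0,\quad t\in[0,T_n].
\end{equation}
All three are indexed by $f\in\F$.

Mariucci \cite{M} gave conditions under which these experiments are asymptotically equivalent in the sense of Le Cam. She takes $\sigma$ known, with a bounded logarithmic derivative, and the variation of $\sigma$ contributes a term $T_n\Delta_n$ to her bounds. She also observes that integer-valued jumps can be removed without knowing $\sigma$, so that $\sigma$ may be treated as a nuisance by means of the results of Carter \cite{C}. This leads to two questions:
\begin{enumerate}
\item How rough can a known volatility be before the equivalence fails?
\item How does the answer change when the volatility is not observed?
\end{enumerate}
In the second question the continuous path has an additional advantage, because its quadratic variation reveals $\sigma$ exactly.

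The smoothness hypothesis on $\sigma$ goes back to Brown and Low \cite{BL}. For regression with unknown variance function, the closest result is \cite[Theorem 2]{C}. There the parameter is the pair $(f,\sigma)$, the approximating experiment is a mixed Gaussian one, and one needs $\alpha>3/4$ and a log-variance of smoothness greater than $\max\{1,\alpha/(2\alpha-1)\}$. That theorem also covers inference on $\sigma$, which we do not consider. Equivalence has been proved for independent non-Gaussian errors of known law \cite{GN} and for certain dependent Gaussian errors of known covariance \cite{SH,DK}. The noise in \eqref{wn} is in general both non-Gaussian and dependent. In linear models of fixed dimension, an unknown variance function costs nothing to first order \cite{Carroll,Rob}. Here the effective dimension grows, and a small loss of information is multiplied by its square root, as in the theory of additional observations \cite{LC74,Mam}. Matching bounds for a nonparametric Le Cam distance were obtained in \cite{RSH} for density estimation. We know of no earlier sharp answer to either question above.

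We measure regularity by the class $\Si_\gamma$ of laws under which $\sigma$ is bounded above and away from zero and is $\gamma$-H\"older in $L^4$; see Section \ref{sec:par}. No independence, mixing or Markov property is required. In the usual calibration of nonparametric regression our results read as follows.

\begin{theorem}\label{teo}
Let $T_n=1$, $\varepsilon_n=n^{-1/2}$ and $\alpha,\gamma\in(0,1]$, and let $G$ be concentrated on $\Z$.
\begin{enumerate}
\item $\Delta(\Qi_n^\nu,\Wh_n^\nu)\to0$ uniformly over the Dirac masses $\nu\in\Si_\gamma$ if and only if
$$\alpha>\frac12\quad\text{and}\quad\gamma>\frac1{8\alpha+4}.$$
\item $\Delta(\Qi_n^\nu,\Wh_n^\nu)\to0$ uniformly over all $\nu\in\Si_\gamma$ if and only if
$$\alpha>\frac12\quad\text{and}\quad\gamma>\frac1{8\alpha+2}.$$
\end{enumerate}
The conditions are necessary for every $\lambda$ and $G$, and in particular when there are no jumps.
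\end{theorem}

For Lipschitz drifts the two thresholds are $1/12$ and $1/10$. Between them the sample can replace the path for every known volatility, but not for every latent one.

Sections \ref{sec:inc}--\ref{sec:par} set up the notation. Section \ref{sec:main} gives the rates for general $T_n$ and $\varepsilon_n$, and Section \ref{sec:disc} comments on them. The proofs occupy Section \ref{sec:proofs}. After two steps on Gaussian experiments (Sections \ref{sec:red} and \ref{sec:haar}), we split the recentred increments into absolute values and signs. The absolute values are used to estimate the volatility (Section \ref{sec:prec}). Once a little noise has been added, the signs behave like Bernoulli observations with known weights, whatever $\nu$ is (Section \ref{sec:signs}); this is the main step. They are then turned into Gaussian variables (Section \ref{sec:kmt}). The lower bounds are in Section \ref{sec:lower} and the theorems are deduced in Section \ref{sec:end}. Two general properties of deficiencies are proved in the Appendix.

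\section{Assumptions and main results}

\subsection{The increments}\label{sec:inc}
We call $[t_{i-1},t_i]$ the $i$-th \emph{cell} and set
$$\theta_i=\frac1{\varepsilon_n\sqrt{\Delta_n}}\int_{t_{i-1}}^{t_i}f,\qquad v_i=\frac1{\Delta_n}\int_{t_{i-1}}^{t_i}\sigma^2,\qquad q_i=\frac1{\Delta_n}\int_{t_{i-1}}^{t_i}\sigma^{-2}.$$
The normalized increments of \eqref{wn} are
\begin{equation}\label{Z}
Z_i=\frac{y_{t_i}-y_{t_{i-1}}}{\varepsilon_n\sqrt{\Delta_n}}=\theta_i+\sqrt{v_i}\,\xi_i,\qquad1\le i\le n,
\end{equation}
with $\xi_i$ i.i.d.\ $\No(0,1)$ and independent of $\sigma$. They generate an experiment $\Ee_n^\nu$. For $p\in(0,\infty)^n$, we denote by $\Ga(p)$ the experiment of independent observations $\No(\theta_i,1/p_i)$. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of random variables.

\subsection{Le Cam theory of statistical experiments}\label{sec:lecam}
For two experiments $\Pe_j=(P_{j,f}:f\in\F)$, the deficiency $\delta(\Pe_1,\Pe_2)$ is the infimum, over transitions $\mathbf K$, of the \emph{error} $\sup_f\|\mathbf KP_{1,f}-P_{2,f}\|_{TV}$. Here $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The distance $\Delta$ is the larger of the two deficiencies.

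We use the randomization criterion in the following form \cite{LC,Tor}. For any prior and any loss with values in $[0,1]$, the Bayes risk in $\Pe_1$ exceeds the Bayes risk in $\Pe_2$ by at most $\delta(\Pe_1,\Pe_2)$. Moreover, $\delta(\Pe_1,\Pe_2)$ is the supremum of these differences over finitely supported priors and finite action spaces.

The total variation distance is bounded by the square root of the Kullback--Leibler divergence. It is also bounded by the Hellinger distance $H$, where $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We have
\begin{equation}\label{gauss}
H\big(\No(x,1/p),\No(x',1/q)\big)\le\sqrt q\,|x-x'|+2|p/q-1|.
\end{equation}
The next standard fact follows by integrating the affinity $1-H^2/2$ one component at a time.

\begin{fact}\label{chain}
Let $P$ and $Q$ be two laws of a finite sequence. Suppose that, given any values of the previous components, the two conditional laws of the $j$-th component are within Hellinger distance $h_j$. Then $H^2(P,Q)\le\sum_jh_j^2$.
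\end{fact}

The following two properties are proved in the Appendix. The first allows us to localize one real coordinate of the parameter.

\begin{property}\label{local}
Let $\Pe_1$ be generated by a statistic $Z$ of $\Pe_2$. Suppose that a real functional $\phi(f)$ has an estimator $\hat\phi(Z)$ with $P_f(|\hat\phi-\phi(f)|>\rho)\le\kappa$ for all $f$. Let $\delta_z$ be the deficiency of $\Pe_1$ with respect to $\Pe_2$ when the parameter is restricted to $\{f:|\phi(f)-z|\le2\rho\}$. Then $\delta(\Pe_1,\Pe_2)\le3\sup_z\delta_z+\kappa$.
\end{property}

The second is a version of the error-counting method for lower bounds used in \cite{BZ,RSH}.

\begin{property}\label{product}
Let $\Pe_1,\Pe_2$ have a finite parameter set $\Theta$. Let $\Pe_j^{R}$ be the experiment of $R$ independent copies, each with its own parameter, indexed by $\Theta^R$. Then, for an absolute constant $c>0$,
$$\delta(\Pe_1^R,\Pe_2^R)\ge c\min\big\{1,\sqrt R\,\delta(\Pe_1,\Pe_2)\big\}.$$
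\end{property}

As in \cite{M}, $\lambda$ and $G$ are not part of the parameter. The process $y$ is the continuous part of $X-X_0$, and $X$ is obtained from $y$ by adding independent terms whose law is free of $f$. Hence
\begin{equation}\label{D}
D_n(\nu):=\Delta(\Qi_n^\nu,\Wh_n^\nu)=\Delta(\Qi_n^\nu,\Pe_n^\nu)=\delta(\Qi_n^\nu,\Wh_n^\nu)\ge\delta(\Ee_n^\nu,\Wh_n^\nu).
\end{equation}

\subsection{The parameter space}\label{sec:par}
Fix $\alpha,\gamma\in(0,1]$, $B,M>0$ and $K>1$.
\begin{itemize}
\item[(F)] $\F$ is the set of all $f$ with $|f|\le B$ and $|f(t)-f(s)|\le M|t-s|^\alpha$.
\item[(S)] $\Si_\gamma$ is the set of all laws of positive continuous processes on $[0,T_n]$ with $K^{-1}\le\sigma^2\le K$ and $\|\sigma(t)-\sigma(s)\|_4\le K|t-s|^\gamma$.
\end{itemize}
The Dirac masses in $\Si_\gamma$ correspond to a H\"older ball of functions, which we call $\Sigma_\gamma$. The upper bounds use the following assumption of \cite{M}.
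\begin{itemize}
\item[(G1)] $G$ is concentrated on $\Z$.
\end{itemize}
The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\alpha,\gamma,B,M,K$. Throughout, $\Delta_n$ is smaller than such a constant.

The rates involve the quantities
\begin{equation}\label{scales}
h=\varepsilon_n^{2/(2\alpha+1)},\qquad d=\frac{T_n}h,\qquad m=\frac h{\Delta_n},\qquad k=\Delta_n^{-2\gamma/(2\gamma+1)},\qquad\beta=\min\{\alpha,\tfrac12\}.
\end{equation}
Here $h$ is the optimal bandwidth for the drift, $d\ge1$ is the number of windows of length $h$, and $m=n/d$ is the number of observations in a window. The optimal window for the volatility contains $k$ observations, since $(k\Delta_n)^\gamma=k^{-1/2}$. Note that $\sqrt d\,m^{-\alpha}=\sqrt{T_n}\Delta_n^\alpha/\varepsilon_n$ and that, for $f\in\F$,
\begin{equation}\label{holder}
|\theta_i-\theta_j|\le Mm^{-1/2}\big(|i-j|/m\big)^\alpha.
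\end{equation}

\subsection{Main results and examples}\label{sec:main}
Let $\Dl$ be the supremum of $D_n(\nu)$ over $\Si_\gamma$, and let $\Dk$ be the supremum over the Dirac masses in $\Si_\gamma$.

\begin{theorem}\label{teo1}
Under \textup{(G1)},
$$\Dk\asymp\min\Big\{1,\ \sqrt d\,\big(\Delta_n^{2\gamma}+m^{-\alpha}\big)\Big\}.$$
The lower bound holds without \textup{(G1)}.
\end{theorem}

\begin{theorem}\label{teo2}
Under \textup{(G1)},
$$\Dl\le C\sqrt d\,\Big(\Delta_n^{2\gamma/(2\gamma+1)}+m^{-\beta}\log^4n\Big).$$
If $\gamma\le1/2$ or $m\ge k$, then for every $\lambda$ and $G$,
$$\Dl\ge c\min\Big\{1,\ \sqrt d\,\Big(\Delta_n^{2\gamma/(2\gamma+1)}+m^{-\beta}\Big)\Big\},$$
and this lower bound is attained by a law with finite support in $\Sigma_\gamma$.
\end{theorem}

\begin{ex}[Regression calibration]\label{ex:reg}
Assume (G1), $T_n=1$, $\varepsilon_n=n^{-1/2}$ and $\alpha>1/2$. For $\frac1{8\alpha+2}\le\gamma<\frac\alpha{2\alpha+2}$ the term with the logarithm is negligible, and
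$$\Dl\asymp n^{\frac1{4\alpha+2}-\frac{2\gamma}{2\gamma+1}}.$$
For $K$ large enough, $\Si_\gamma$ contains the law of $F(W^\gamma)$, where $W^\gamma$ is a fractional Brownian motion of Hurst index $\gamma$ and $F$ is a Lipschitz function with values in a compact subset of $(0,\infty)$. This is a bounded version, without leverage, of the rough volatility model of \cite{GJR}. For Lipschitz drifts, equivalence therefore holds in this model whenever the Hurst index exceeds $1/10$. We do not claim a converse for this particular law.
\end{ex}

\begin{ex}[Long time horizon]
Assume (G1) and $\varepsilon_n=1$, so that $d=T_n$ and $m=1/\Delta_n\ge k$. Let $\alpha>1/2$ and $\gamma\ge1/2$, which includes Lipschitz volatilities. Then $\Dk\to0$ if and only if $T_n\Delta_n^{2\alpha}\to0$. So the condition $T_n\Delta_n\to0$ required by the bounds of \cite{M} can be dropped when $\sigma$ is known. It cannot be dropped when $\sigma$ is latent: $T_n\Delta_n\to0$ is necessary for $\Dl\to0$, and $T_n\Delta_n\log^8n\to0$ is sufficient.
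\end{ex}

\subsection{Discussion}\label{sec:disc}

\begin{remark}
Theorem \ref{teo2} also measures the cost of a deterministic but unknown volatility. Fix a finitely supported prior on $\F$, a finite action space and a loss with values in $[0,1]$. Define the regret at $\sigma$ of a rule based on the increments of $X$ as its average risk minus the Bayes risk in \eqref{wn} with $\sigma$ known. The rules form a weakly compact convex set, on which the regret is affine and continuous. By the minimax theorem, a single rule has regret at most $\Dl$ at every $\sigma\in\Sigma_\gamma$. Conversely, whenever the lower bound of Theorem \ref{teo2} applies, there is a decision problem in which every rule has regret at least of that order at some $\sigma\in\Sigma_\gamma$.
\end{remark}

\begin{remark}
The discretization term in Theorem \ref{teo1} is $\sqrt{T_n}\Delta_n^\alpha/\varepsilon_n$, and it is present even for $\sigma\equiv1$. The bounds in the arXiv version of \cite{M} display the square of this quantity, so a square root has to be restored there. This does not affect the conditions under which those bounds tend to zero.
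\end{remark}

\begin{remark}
We have not determined the optimal power of the logarithm, nor the order of $\Dl$ when $\gamma>1/2$ and $m<k$. Neither point affects Theorem \ref{teo}. The upper bounds do not cover non-lattice jumps or a volatility correlated with $W$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to Gaussian sequences}\label{sec:red}
The first two statements below follow \cite{M} and \cite{BL}.

\begin{lemma}\label{reduce}
Let $\nu\in\Si_\gamma$.
\begin{enumerate}[(i)]
\item Under \textup{(G1)}, $\delta(\Qi_n^\nu,\Ee_n^\nu)\le2ne^{-c/\Delta_n}$.
\item For each path $\sigma$ there is a kernel, measurable in $\sigma$, from $\Ga(q)$ to the experiment \eqref{wn} with this volatility, with error at most $C\sqrt d\,m^{-\alpha}$.
\item $\|q_i-1/v_i\|_2\le C\Delta_n^{2\gamma}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Subtract from each increment of $X$ the nearest integer. This returns the increments of $y$ whenever they all lie in $(-\frac12,\frac12)$. Given $\sigma$, they are Gaussian with mean at most $B\Delta_n$ in absolute value and variance at most $K\Delta_n$. A union bound concludes.

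(ii) Let $U$ be the observation in $\Ga(q)$. Simulate an independent solution $y^0$ of \eqref{wn} with zero drift, and put
$$U_i^0=\frac1{\varepsilon_n\sqrt{\Delta_n}\,q_i}\int_{t_{i-1}}^{t_i}\sigma^{-2}dy^0\sim\No(0,1/q_i).$$
Computing covariances shows that $y^0$ becomes independent of $U^0$ once the drift $\varepsilon_n\Delta_n^{-1/2}U_i^0$ is subtracted on each cell. Thus adding to $y^0$ the drift $\varepsilon_n\Delta_n^{-1/2}(U_i-U_i^0)$ on each cell gives exactly the law of \eqref{wn} with $f$ replaced by its cellwise average $\bar f$. By Girsanov's formula, the error is at most $C\varepsilon_n^{-1}(\int(f-\bar f)^2)^{1/2}\le C\sqrt{T_n}\Delta_n^\alpha/\varepsilon_n$.

(iii) Use (S) and the identity
$$q_i-\frac1{v_i}=\frac1{\Delta_n}\int_{t_{i-1}}^{t_i}\frac{(\sigma^2-v_i)^2}{\sigma^2v_i^2}.\qedhere$$
\end{proof}

\subsection{Comparison of two Gaussian sequences}\label{sec:haar}
Suppose $m\ge4$. Cut $\{1,\dots,n\}$ into consecutive \emph{blocks} of length between $m/2$ and $2m$, and call this partition $\Pi_0$. Obtain $\Pi_{j+1}$ from $\Pi_j$ by halving each interval as evenly as possible, leaving singletons unchanged. For $J=\lceil\log_2(2m)\rceil$, the partition $\Pi_J$ consists of singletons. For $j\le J$, $\Pi_j$ has $O(d2^j)$ intervals, each of length $\asymp m2^{-j}$. We write $p_I=\sum_{i\in I}p_i$ and $\bar p_I=p_I/|I|$.

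The next lemma says that only local averages of the precisions matter. A Haar decomposition is used for a similar purpose in \cite{BCLZ}.

\begin{lemma}\label{haar}
Let $p\in(0,\infty)^n$ and $q\in[K^{-1},K]^n$, and put $S_j^2=\sum_{I\in\Pi_j}(\bar p_I-\bar q_I)^2$. There is a linear map from $\Ga(p)$ to $\Ga(q)$, continuous in $(p,q)$, with error at most
\begin{equation}\label{haarbound}
C\sum_{j=0}^J(j+1)2^{-j(\alpha+1/2)}S_j.
\end{equation}
If $(p,q)$ is random and $\|\bar p_I-\bar q_I\|_2\le\kappa_1+\kappa_2|I|^{-1/2}$ for all intervals $I$, then the expectation of \eqref{haarbound} is at most $C\sqrt d\,(\kappa_1+\kappa_2m^{-\beta}\log^2n)$.
\end{lemma}

\begin{proof}
For $x\in\R^n$ let $x_I^p=p_I^{-1}\sum_{i\in I}p_ix_i$. If $I$ is split into $I'$ and $I''$, let $\rho_I^p=(p_{I'}p_{I''}/p_I)^{1/2}$. Replace the observation $U$ of $\Ga(p)$ by the block means $U_I^p$, $I\in\Pi_0$, together with all the contrasts $\rho_I^p(U_{I'}^p-U_{I''}^p)$. This transformation is invertible. Its coordinates are independent, because $U_I^p$ is uncorrelated with every difference of observations in $I$. The block means have variance $1/p_I$ and the contrasts have variance $1$. Our map is this transformation followed by the inverse of the one for $q$. It suffices to compare the laws of the transformed coordinates.

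By \eqref{holder}, $\theta$ oscillates by at most $Cm^{-1/2}2^{-j\alpha}$ on $I\in\Pi_j$. If $I$ is split, put $e_I=|\bar p_{I'}-\bar q_{I'}|+|\bar p_{I''}-\bar q_{I''}|$. Then
$$\Big|\frac{p_{I'}}{p_I}-\frac{q_{I'}}{q_I}\Big|\le\frac{|p_{I'}-q_{I'}|+|p_{I''}-q_{I''}|}{q_I}\le Ce_I,\qquad|\rho_I^p-\rho_I^q|\le\frac{|(\rho_I^p)^2-(\rho_I^q)^2|}{\rho_I^q}\le C|I|^{1/2}e_I.$$
The last step uses that $xx'/(x+x')$ is $1$-Lipschitz in each variable. Let $E_j^2=\sum_{I\in\Pi_j}q_I(\theta_I^p-\theta_I^q)^2$, so that $E_J=0$. We have
$$\theta_I^p-\theta_I^q=\frac{q_{I'}}{q_I}(\theta_{I'}^p-\theta_{I'}^q)+\frac{q_{I''}}{q_I}(\theta_{I''}^p-\theta_{I''}^q)+\Big(\frac{p_{I'}}{p_I}-\frac{q_{I'}}{q_I}\Big)(\theta_{I'}^p-\theta_{I''}^p).$$
The inequalities of Jensen and Minkowski give $E_j\le E_{j+1}+C2^{-j(\alpha+1/2)}S_{j+1}$. Therefore $E_j\le C\sum_{l>j}2^{-l(\alpha+1/2)}S_l$.

Since $(\rho_I^q)^2\le\min\{q_{I'},q_{I''}\}$, the two mean vectors of the contrasts of level $j$ are at Euclidean distance at most $C2^{-j(\alpha+1/2)}S_{j+1}+CE_{j+1}$. By \eqref{gauss}, the two laws of the block means are at Hellinger distance at most $C(E_0+S_0)$. Summing over the levels gives \eqref{haarbound}.

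For the last assertion, insert $\E S_j\le C\sqrt{d2^j}\,(\kappa_1+\kappa_22^{j/2}m^{-1/2})$ and note that $2^{j(1/2-\alpha)}m^{-1/2}\le Cm^{-\beta}$ for $j\le J$.
\end{proof}

\subsection{The information in the absolute values}\label{sec:prec}
Fix $\nu\in\Si_\gamma$. For $u\in[0,2]$, with $\sigma$ and $\xi$ as in \eqref{Z}, define
\begin{equation}\label{null}
s_i=v_i+u,\qquad w_i=1/s_i,\qquad r_i=\sqrt{s_i}\,|\xi_i|,\qquad\hat w_i=\E[w_i\mid r],\qquad a_i=\hat w_ir_i,
\end{equation}
where $r=(r_1,\dots,r_n)$. Let $V(u)=n^{-1}\sum_i\E(w_i-\hat w_i)^2$. None of these objects involves $f$.

\begin{lemma}\label{prec}
For all $u\in[0,2]$ and all intervals $I\subset\{1,\dots,n\}$,
$$V(u)\le\frac Ck,\qquad\Big\|\frac1{|I|}\sum_{i\in I}(a_i^2-w_i)\Big\|_2\le C\Big(\frac1k+\frac1{\sqrt{|I|}}\Big).$$
\end{lemma}

\begin{proof}
Average $r_j^2$ over the $\lceil k\rceil$ indices $j$ nearest to $i$ whose parity is opposite to that of $i$. There are enough of them, because $n\ge1/\Delta_n\ge k^{3/2}$. Project the average onto $[K^{-1},K+2]$, and let $\tilde w_i$ be the inverse of the result. Then $\zeta_i=w_i-\tilde w_i$ satisfies
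$$\|\zeta_i\|_4\le C\big(k^{-1/2}+(k\Delta_n)^\gamma\big)\le Ck^{-1/2}.$$
This proves the bound on $V(u)$.

Put $F_i=2\tilde w_i-\tilde w_i^2r_i^2$. Since $w_ir_i^2=\xi_i^2$ and $\tilde w_i$ is a function of $r$,
\begin{align*}
a_i^2-F_i&=2\,\E[\tilde w_i(\xi_i^2-1)\mid r]+\big(\E[\zeta_ir_i\mid r]\big)^2,\\
F_i-w_i&=-s_i\tilde w_i^2(\xi_i^2-1)-s_i\zeta_i^2.
\end{align*}
The last term in each line has $L^2$ norm $O(1/k)$, because $\xi_i$ is independent of $\zeta_i$. As $i$ runs over one parity class, the variables $\tilde w_i(\xi_i^2-1)$ are orthogonal and bounded in $L^2$; to see this, condition on $\sigma$ and on the other class. The same holds for $s_i\tilde w_i^2(\xi_i^2-1)$. The averages of these variables over $I$ thus have $L^2$ norm $O(|I|^{-1/2})$, and conditioning on $r$ does not increase it.
\end{proof}

\subsection{Bernoulli approximation of the signs}\label{sec:signs}
Write $L=\log n$. In this subsection and the next we assume
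\begin{equation}\label{regime}
\sqrt d\,m^{-\beta}L^4\le c_*
\end{equation}
for a sufficiently small constant $c_*$. In particular $m\ge c_*^{-2}dL^8$. Set
$$b=A\sqrt{L/m},\qquad\tau=16b^2.$$
The constant $A$ is chosen, before $c_*$, so that two conditions hold. First, $\theta$ oscillates by at most $b/8$ on any block or pair of consecutive blocks. Second, for independent centred Gaussian variables of variance at most $K+2$, all block averages lie in $[-b/8,b/8]$ with probability at least $1-n^{-2}$. We restrict the parameter to
\begin{equation}\label{slab}
|\theta_1-z|\le b/2
\end{equation}
for a given $z\in\R$. Property \ref{local} will remove this restriction.

\smallskip
\emph{Choice of the added noise.} Let $j_*=\lceil1/(k\tau)\rceil$. By Lemma \ref{prec}, the differences $V(j\tau)-V((j-1)\tau)$, $1\le j\le j_*$, have sum at most $C/k$. We can therefore fix $u$, depending on $\nu$ but not on $f$, such that
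\begin{equation}\label{pin}
\tau\le u\le\frac1k+\tau,\qquad V(u)-V(u-\tau)\le C\tau.
\end{equation}
Choosing a noise level by pigeonhole in order to suppress posterior correlations is the idea of the pinning lemmas \cite{Mon,El}. From now on \eqref{null} refers to this $u$.

\smallskip
\emph{Recentring.} Add independent $\No(0,u)$ variables to the $Z_i$, and call the result $Z'$. Let $\mu_i=z$ for $i$ in the first block. For $i$ in any other block, let $\mu_i$ be the average of $Z'$ over the preceding block. Put $x_i=Z_i'-\mu_i$. Since $Z'$ can be recovered recursively from $x$, we regard $\mu_i$ as a function of the values of $x$ on earlier blocks.

Let $g_i$ be the projection of $\theta_i-\mu_i$ onto $[-b,b]$, and let $P_\theta$ be the law of $x$. The choice of $A$ gives
\begin{equation}\label{noclip}
P_\theta(g_i=\theta_i-\mu_i\text{ for all }i)\ge1-n^{-2}.
\end{equation}
We identify $x$ with the pair $(r,\chi)$, where $r_i=|x_i|$ and $\chi_i=\operatorname{sign}x_i$. The $\hat w_i$ and $a_i$ are the functions of $r$ defined in \eqref{null}.

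\smallskip
\emph{The approximating law.} Cut each block into consecutive \emph{groups} of length between $A'L$ and $3A'L$, where $A'$ is a large constant. Let $\Omega$ be the set of $r$ such that
\begin{equation}\label{good}
0<a_i^2\le CL\ \text{ for every }i,\qquad cL\le\sum_{i\in\Gamma}a_i^2\le CL\ \text{ for every group }\Gamma.
\end{equation}
Under \eqref{null} we have $a_i\asymp|\xi_i|$. By chi-square tail bounds, the constants can be chosen so that $\p(r\notin\Omega)\le n^{-2}$. On $\Omega$ we have $|g_ia_i|\le CL/\sqrt m\le1/2$.

Define a law $P_\theta'$ of $(r,\chi)$ as follows. The vector $r$ is distributed as in \eqref{null}. If $r\in\Omega$, the signs are drawn one after the other with
$$\E[\chi_i\mid r,\chi_1,\dots,\chi_{i-1}]=g_ia_i.$$
If $r\notin\Omega$, they are independent and fair.

\begin{prop}\label{signs}
Under \eqref{regime} and \eqref{slab}, $\|P_\theta-P_\theta'\|_{TV}\le CL^{3/2}\sqrt{d/m}$.
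\end{prop}

\begin{proof}
We pass through an auxiliary law. Under it, $r$ is exactly ancillary, and the whole sample is a randomization of pure noise of slightly smaller variance.

STEP 1: \emph{A skewed substitute for a shift.} Let $\varphi_s$ be the $\No(0,s)$ density. For $|g|\le b$ consider the density
\begin{equation}\label{skew}
t\mapsto\varphi_\tau(t)\Big(1+g\sqrt{e/\tau}\,\sin(t/\sqrt\tau)\Big),
\end{equation}
which is of the skew-symmetric type introduced in \cite{Az}. It is positive because $|g|\sqrt{e/\tau}\le1/2$. Let $s\in[K^{-1},K+2]$ with $s>\tau$. If $x$ is the sum of independent $\No(0,\tau)$ and $\No(0,s-\tau)$ variables, the first summand has conditional law $\No(\tau x/s,\tau(1-\tau/s))$ given $x$. Hence the convolution of \eqref{skew} with $\varphi_{s-\tau}$ is
\begin{equation}\label{conv}
\varphi_s(x)\big(1+g\,\psi_s(x)\big),\qquad\psi_s(x)=e^{\tau/(2s)}\,\frac{\sin(\sqrt\tau\,x/s)}{\sqrt\tau}.
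\end{equation}
The function $\psi_s$ is odd, and
\begin{equation}\label{psi}
|g\psi_s|\le\tfrac12,\qquad|\psi_s(x)-x/s|\le C\tau(|x|+|x|^3).
\end{equation}
The squared Hellinger distance between $\No(g,s)$ and \eqref{conv} is therefore at most
\begin{equation}\label{one}
2\int\Big(e^{gx/s-g^2/(2s)}-1-g\psi_s(x)\Big)^2\varphi_s(x)\,dx\le C(g^4+g^2\tau^2)\le C\tau^2.
\end{equation}

STEP 2: \emph{The auxiliary law.} Draw $\sigma$ from $\nu$ and put $e_i=\sqrt{s_i-\tau}\,\xi_i$. Successively, let $x_i$ be $e_i$ plus a fresh variable with density \eqref{skew} for $g=g_i$. Let $\tilde P_\theta$ be the law of this $x$. Given $\sigma,x_1,\dots,x_{i-1}$, the variable $x_i$ has density \eqref{conv} with $(s,g)=(s_i,g_i)$.

In the original model this conditional law is $\No(\theta_i-\mu_i,s_i)$. Replacing its mean by $g_i$ leaves the joint density unchanged on the event in \eqref{noclip}, and so costs at most $n^{-2}$. Now apply Fact \ref{chain} and \eqref{one}, conditionally on $\sigma$:
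\begin{equation}\label{first}
\|P_\theta-\tilde P_\theta\|_{TV}\le n^{-2}+C\sqrt n\,\tau\le CL\sqrt{d/m}.
\end{equation}

For the rest of the proof we work in the auxiliary model. Given $\sigma$, the density of $(r,\chi)$ is
$$\prod_{i=1}^n2\varphi_{s_i}(r_i)\ \prod_{i=1}^n\frac{1+\chi_ig_i\psi_{s_i}(r_i)}2.$$
Each $g_i$ depends only on coordinates before $i$, so we can sum over $\chi_n,\chi_{n-1},\dots$ in turn. This shows that $(\sigma,r)$ has exactly the law in \eqref{null}. With $\mathcal A_i$ the $\sigma$-field generated by $r,\chi_1,\dots,\chi_{i-1}$, it also gives
\begin{equation}\label{bias}
\E[\chi_i\mid\mathcal A_i]=g_i\,\E[\psi_{s_i}(r_i)\mid\mathcal A_i].
\end{equation}

STEP 3: \emph{The signs say little about the volatility.} Let $w_i^*=\E[w_i\mid\mathcal A_i]$. The vector $x$ was generated from $(e_j)_{j\le n}$ without further use of $\sigma$. Consequently,
$$\sum_i\E(w_i-w_i^*)^2\ge\sum_i\E\Var\big(w_i\mid(e_j)_{j\le n}\big)\ge n\big(V(u-\tau)-C\tau\big).$$
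The second inequality holds because the signs of the $e_j$ are independent of $\sigma$ and $(|e_j|)_j$, and because the bounded variables $w_i$ and $(v_i+u-\tau)^{-1}$ differ by $O(\tau)$. By Pythagoras' theorem and \eqref{pin},
\begin{equation}\label{key}
\sum_i\E(w_i^*-\hat w_i)^2=nV(u)-\sum_i\E(w_i-w_i^*)^2\le Cn\tau.
\end{equation}

STEP 4: \emph{Conclusion.} The laws $\tilde P_\theta$ and $P_\theta'$ have the same $r$-marginal. On $\Omega$, \eqref{psi} and \eqref{bias} give
$$\big|\E[\chi_i\mid\mathcal A_i]-g_ia_i\big|\le Cb\big(L^{1/2}|w_i^*-\hat w_i|+\tau L^{3/2}\big).$$
The Kullback--Leibler divergence of a sign of mean $t$ from a sign of mean $t'\in[-\frac12,\frac12]$ is at most $\frac43(t-t')^2$. Apply the chain rule given $r$, integrate over $\Omega$ and use \eqref{key}:
$$\|\tilde P_\theta-P_\theta'\|_{TV}\le n^{-2}+Cb\,(nL\tau+nL^3\tau^2)^{1/2}\le CL^{3/2}\sqrt{d/m}.$$
Together with \eqref{first}, this proves the proposition.
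\end{proof}

\subsection{Construction of the Markov kernel}\label{sec:kmt}
We need the following coupling of Grama and Nussbaum.

\begin{fact}[{\cite[Theorem 2.4]{GNkmt}}]\label{kmt}
Let $U_1,\dots,U_R$, $R\ge2$, be independent centred variables with $c_1\le\E U_j^2\le c_2$ and $\E e^{|U_j|}\le c_3$, where $c_1>0$. They can be coupled with independent centred Gaussian variables $U_1',\dots,U_R'$ of the same variances so that
$$\p\Big(\Big|\sum_{j=1}^R\phi(j/R)(U_j-U_j')\Big|>t\log^2R\Big)\le c_4e^{-c_5t},\qquad t\ge0,$$
for every $\phi:[0,1]\to[-1,1]$ with $|\phi(x)-\phi(x')|\le|x-x'|^{1/2}$. The coupling does not depend on $\phi$, and $c_4,c_5>0$ depend only on $c_1,c_2,c_3$.
\end{fact}

As in \cite{GN}, a coupling of the scores yields a comparison of experiments.

\begin{lemma}\label{block}
Fix $r\in\Omega$ and a block $I$. There is a kernel from $\{-1,1\}^I$ to $\R^I$ with the following property. For every $g\in[-b,b]^I$ satisfying the H\"older condition \eqref{holder}, it maps independent signs of means $g_ia_i$ to a law within Hellinger distance $CL^4m^{-\beta}$ of $\bigotimes_{i\in I}\No(g_i,a_i^{-2})$.
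\end{lemma}

\begin{proof}
Let $\Gamma_1,\dots,\Gamma_R$ be the groups in $I$, so that $R\asymp m/L$. Let $\chi_i$ be independent fair signs. By \eqref{good} and Hoeffding's lemma, the variables $U_j=L^{-1/2}\sum_{i\in\Gamma_j}a_i\chi_i$ satisfy the hypotheses of Fact \ref{kmt}. By sampling from conditional laws, extend that coupling to a joint law $\p$ of $\chi$ and a standard Gaussian vector $\xi'$ with $U_j'=L^{-1/2}\sum_{i\in\Gamma_j}a_i\xi_i'$. Our kernel is the conditional law of $(\xi_i'/a_i)_{i\in I}$ given $\chi$. Put
$$\Lambda=\prod_{i\in I}(1+g_ia_i\chi_i),\qquad\Lambda'=\exp\sum_{i\in I}\big(g_ia_i\xi_i'-\tfrac12g_i^2a_i^2\big).$$
Under $\Lambda\,d\p$, the vector $(\xi_i'/a_i)$ has the output law of the kernel. Under $\Lambda'd\p$ it has the target law. So it suffices to bound $\E(\sqrt\Lambda-\sqrt{\Lambda'})^2$.

By \eqref{good}, $\sum g_i^2a_i^2\le CL$ and $\max|g_ia_i|\le CL/\sqrt m$. Hence $\E\Lambda^2+\E\Lambda'^2\le n^{C_0}$ for some constant $C_0$, and
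$$\log\Lambda-\log\Lambda'=\sum_{i\in I}g_ia_i(\chi_i-\xi_i')+O(L^2/\sqrt m).$$
Let $g_i^*$ be the value of $g$ at the first index of the group containing $i$. By \eqref{holder} and $|g|\le b$, we can write $g_i^*=C\sqrt L\,m^{-\beta}\phi(j/R)$ for $i\in\Gamma_j$, with $\phi$ as in Fact \ref{kmt}. Here we use $x^\alpha\le R^{1/2-\beta}x^{1/2}$ for $1/R\le x\le1$, and extend $\phi$ from the grid with the same bounds.

Fix a constant $Q$. Fact \ref{kmt}, with $t$ a multiple of $L$, gives
$$\Big|\sum_ig_i^*a_i(\chi_i-\xi_i')\Big|\le C_QL^4m^{-\beta}$$
outside an event of probability $n^{-Q}$. Moreover $\sum(g_i-g_i^*)^2a_i^2\le C(L/m)^{2\alpha}$. Sub-Gaussian bounds, applied separately to $\chi$ and to $\xi'$, give the same estimate with $g-g^*$ in place of $g^*$. Thus $|\log\Lambda-\log\Lambda'|\le C_QL^4m^{-\beta}$ outside an event of probability $2n^{-Q}$.

On the good event use $(\sqrt\Lambda-\sqrt{\Lambda'})^2\le(\Lambda+\Lambda')(\log\Lambda-\log\Lambda')^2$, and on its complement use the Cauchy--Schwarz inequality. We obtain
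$$\E(\sqrt\Lambda-\sqrt{\Lambda'})^2\le2C_Q^2L^8m^{-2\beta}+Cn^{(C_0-Q)/2}.$$
Taking $Q=C_0+2$ finishes the proof.
\end{proof}

The input and target laws are Hellinger-continuous in $(a_i)\in(0,\infty)^I$, uniformly in $g$. After doubling the constant, the kernel may therefore be taken constant on the sets of a countable Borel partition, and hence measurable in $r$.

\begin{prop}\label{upper}
Under \eqref{regime}, $\delta(\Ee_n^\nu,\Wh_n^\nu)\le C\sqrt d\,(k^{-1}+L^4m^{-\beta})$ for every $\nu\in\Si_\gamma$.
\end{prop}

\begin{proof}
The average of $Z$ over the first block is within $b/4$ of $\theta_1$ with probability at least $1-n^{-2}$. By Property \ref{local} we may assume \eqref{slab}.

From $Z$ compute $(r,\chi)$ as in Section \ref{sec:signs}. If $r\in\Omega$, apply the kernel of Lemma \ref{block} to the signs in each block, and call the output $O\in\R^n$. Otherwise put $O=0$. Let $\hat Z_i=O_i+\mu_i$. This construction does not use $f$.

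Suppose first that $(r,\chi)$ has law $P_\theta'$, and fix $r\in\Omega$. Given the signs and outputs of the earlier blocks, $g$ is fixed on the current block $I$ and satisfies the conditions of Lemma \ref{block}, and the signs in $I$ are independent. So the conditional law of $(O_i+\theta_i-g_i)_{i\in I}$ is within Hellinger distance $CL^4m^{-\beta}$ of $\bigotimes_{i\in I}\No(\theta_i,a_i^{-2})$. This target does not depend on the past. By convexity of $H^2$ and Fact \ref{chain}, the whole vector $O+\theta-g$ is within Hellinger distance $C\sqrt d\,L^4m^{-\beta}$ of $\bigotimes_{i\le n}\No(\theta_i,a_i^{-2})$.

This vector equals $\hat Z$ on the event in \eqref{noclip}. By Proposition \ref{signs}, the true law of $(r,\hat Z)$ is therefore within total variation $C\sqrt d\,L^4m^{-\beta}$ of the following law: $r$ is as in \eqref{null} and, given $r$, $\hat Z$ is an observation from $\Ga(p)$ with $p_i=a_i^2$. We continue under this law.

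Draw a path $\sigma'$ from the conditional law of $\sigma$ given $r$ in \eqref{null}, independently of $\hat Z$ given $r$. Then $(\sigma',r)$ is distributed as $(\sigma,r)$ in \eqref{null}; in particular $\sigma'$ has law $\nu$. Compute $v$, $w$ and $q$ from $\sigma'$. We have $|w_i-1/v_i|\le Cu$ and $\Delta_n^{2\gamma}\le1/k$. Hence Lemma \ref{prec}, Lemma \ref{reduce}(iii) and \eqref{pin} give
$$\|\bar p_I-\bar q_I\|_2\le C\big(k^{-1}+\tau+|I|^{-1/2}\big)$$
for all intervals $I$. Conditionally on $(\sigma',r)$, apply to $\hat Z$ the map of Lemma \ref{haar} and then the kernel of Lemma \ref{reduce}(ii). After averaging over $(\sigma',r)$, the result has the law of \eqref{wn} up to an additional error
$$C\sqrt d\,\big(k^{-1}+\tau+L^2m^{-\beta}+m^{-\alpha}\big).$$
This is of the required order.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
By \eqref{D}, it suffices to bound $\delta(\Ee_n^\nu,\Wh_n^\nu)$ from below. The results of this subsection therefore hold for all $\lambda$ and $G$. The first is the classical aliasing example.

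\begin{lemma}\label{low0}
If $\sigma\equiv1$, then $D_n(\nu)\ge c\min\{1,\sqrt d\,m^{-\alpha}\}$.
\end{lemma}

\begin{proof}
The drifts $0$ and $c\Delta_n^\alpha\sin(2\pi t/\Delta_n)$ belong to $\F$ and give the same law to $Z$. In \eqref{wn} their laws are at total variation distance at least $c\min\{1,\sqrt{T_n}\Delta_n^\alpha/\varepsilon_n\}$. The deficiency is at least half of that distance.
\end{proof}

The other three examples use a common family of drifts. Let $\Upsilon(t)=\max\{0,\min\{t,1-t\}\}$. For an integer $\ell$ with $m/2\le\ell\le n$ and $\ell\ge8$, put
$$f_0(t)=c_0\,\varepsilon_n(\ell\Delta_n)^{-1/2}\,\Upsilon\big(t/(\ell\Delta_n)\big).$$
Take $\lfloor n/\ell\rfloor$ consecutive \emph{windows} of $\ell$ cells. On each window, let $f$ be a translate of $\vartheta f_0$, with a separate parameter $\vartheta\in\{-1,0,1\}$. On the remaining cells take $f=0$ and $\sigma=1$. We have $\varepsilon_n(\ell\Delta_n)^{-1/2}\le\sqrt2\,h^\alpha\le C\min\{1,(\ell\Delta_n)^\alpha\}$, so all these drifts lie in $\F$ if the constant $c_0\le1/2$ is small enough. On one window,
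$$Z_i=\vartheta g_i+\sqrt{v_i}\,\xi_i,\qquad1\le i\le\ell,$$
where $g_i$ now denotes $c_0\ell^{-1/2}$ times the average of $\Upsilon$ over $[(i-1)/\ell,i/\ell]$. In particular $\sum g_i^2\le c_0^2$. The restrictions of $\sigma$ to the windows will be i.i.d. By Property \ref{product}, a deficiency $\delta_1$ on one window then gives
\begin{equation}\label{tensor}
D_n(\nu)\ge c\min\{1,\sqrt{n/\ell}\;\delta_1\}.
\end{equation}

\begin{lemma}\label{low1}
If $m\ge8$, then $\Dk\ge c\min\{1,\sqrt d\,\Delta_n^{2\gamma}\}$.
\end{lemma}

\begin{proof}
Take $\ell=\lfloor m\rfloor$. On the windows let $\sigma^2(t)=1+\kappa\sin(2\pi t/\Delta_n)$ with $\kappa=c\Delta_n^\gamma$, so that $\sigma\in\Sigma_\gamma$. On one window, test $\vartheta=0$ against $\vartheta=1$ with equal prior weights. In a Gaussian shift with squared signal-to-noise ratio $S$, the Bayes error is $\Phi(-\sqrt S/2)$, where $\Phi$ is the standard normal distribution function.

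Since $v_i=1$, the increments have $S=\sum g_i^2\le\varepsilon_n^{-2}\int f_0^2=c_0^2/12$. For the path, use $(1+x)^{-1}\ge1-x+x^2/2$ for $|x|<1$. The integral $\int f_0^2(t)\sin(2\pi t/\Delta_n)\,dt$ vanishes by symmetry about the centre of the window. Hence
$$S=\varepsilon_n^{-2}\int f_0^2\sigma^{-2}\ge\frac{c_0^2}{12}(1+c\kappa^2).$$
So $\delta_1\ge c\kappa^2$, and \eqref{tensor} applies.
\end{proof}

We now hide the oscillations of $\sigma$ in the statistical noise. Let $k_0\ge\max\{k,8\}$ be an integer and let $\ell=Rk_0$, so that a window consists of $R$ \emph{pieces} of $k_0$ cells. On the first window put
\begin{equation}\label{prior}
\sigma^2(t)=1+\kappa\sum_{j=1}^R\omega_j\,\Upsilon\Big(\frac t{k_0\Delta_n}-j+1\Big),\qquad\kappa=c_1k_0^{-1/2},
\end{equation}
with independent fair signs $\omega_j$, and use independent copies on the other windows. Since $k_0^{-1/2}\le(k_0\Delta_n)^\gamma$, all these paths lie in $\Sigma_\gamma$ if $c_1$ is small.

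On piece $j$ we have $v_i=1+\omega_jz_i$, where $0\le z_i\le\kappa\le1/2$, and $z_i\ge c\kappa$ on the middle half of the piece. By \eqref{gauss} and Fact \ref{chain}, when $\vartheta=0$ the two laws of the observations on a piece, for $\omega_j=\pm1$, are at Hellinger distance at most $C\kappa\sqrt{k_0}=Cc_1$. We fix $c_1$ so that
\begin{equation}\label{hidden}
\text{their total variation distance is at most }1/20.
\end{equation}
The path $y$ determines $(Z,\omega)$. So $\delta_1$ is at least the deficiency of observing $Z$ with respect to observing $(Z,\omega)$.

The next lemma measures the cost of weighting the observations incorrectly.

\begin{lemma}\label{low2}
If $m\ge k$, a law of the form \eqref{prior} satisfies $D_n(\nu)\ge c\min\{1,\sqrt d/k\}$.
\end{lemma}

\begin{proof}
Take $k_0=\lceil k\rceil$ and $R=\max\{1,\lfloor m/k_0\rfloor\}$, so that $\ell\ge m/2$ and $\ell\asymp m$. Let $\vartheta$ be uniform on $\{0,1\}$, and estimate it in $[0,1]$ with squared loss. Given $(Z,\omega)$, its posterior mean is $\pi=1/(1+e^{-S})$, where
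$$S=\sum_i\frac{g_iZ_i-g_i^2/2}{v_i}=S_0(Z)+\sum_{j=1}^R\omega_jb_j,\qquad b_j=-\sum_{i\in\text{piece }j}\frac{z_i(g_iZ_i-g_i^2/2)}{1-z_i^2}.$$
The two Bayes risks differ by $\E(\pi-\E[\pi\mid Z])^2$.

Let the subscript $0$ denote conditioning on $\vartheta=0$, and put
$$U=\sum_jb_j\big(\omega_j-\E_0[\omega_j\mid Z]\big).$$
Under $\p_0$, $U$ is orthogonal to all functions of $Z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\delta_1\ge\tfrac12\E_0\big(\pi-\E[\pi\mid Z]\big)^2\ge\frac{(\E_0[\pi U])^2}{2\,\E_0U^2}.
\end{equation}
Under $\p_0$ the $\omega_j$ are independent given $Z$. Given $\omega$, the variable $b_j$ is Gaussian with mean $O(\kappa/R)$ and variance $O(\kappa^2/R)$. Thus $\E_0U^2\le\sum_j\E_0b_j^2\le C\kappa^2$.

Let $\partial_j\pi$ be half the difference between the values of $\pi$ at $\omega_j=1$ and at $\omega_j=-1$. The logistic function has derivative at least $e^{-|x|}/4$ at $x$. By conditional independence and the mean value theorem,
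$$\E_0[\pi U]=\sum_j\E_0\big[b_j\,\partial_j\pi\,\Var_0(\omega_j\mid Z)\big]\ge\frac14\sum_j\E_0\big[b_j^2e^{-|S|-2|b_j|}\Var_0(\omega_j\mid Z)\big].$$
At least $cR$ pieces have their midpoint in the closed middle half of the window. For such a piece, each of the following events has $\p_0$-probability at least $9/10$:
\begin{itemize}
\item $b_j^2\ge c\kappa^2/R$, because given $\omega$ the Gaussian variable $b_j$ has variance $\asymp\kappa^2/R$;
\item $|S|+2|b_j|\le C$, by Chebyshev's inequality;
\item $\Var_0(\omega_j\mid Z)\ge3/4$, because $\E_0\big|\E_0[\omega_j\mid Z]\big|\le1/20$ by \eqref{hidden}.
\end{itemize}
Hence $\E_0[\pi U]\ge c\kappa^2$. By \eqref{cs}, $\delta_1\ge c\kappa^2\ge c/k$, and \eqref{tensor} concludes.
\end{proof}

The last example measures the cost of not knowing how accurate one's estimate is. This cost is of first order in $\kappa$.

\begin{lemma}\label{low3}
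A law of the form \eqref{prior} satisfies $D_n(\nu)\ge c\min\{1,\sqrt n/\max\{m,k\}\}$.
\end{lemma}

\begin{proof}
Take $R=1$ and $\ell=k_0=\lceil\max\{m,k\}\rceil$. Let $\vartheta$ be uniform on $\{-1,0,1\}$, and let $p_{\vartheta,\omega}$ be the density of $Z$ on one window. Then
$$\sqrt{p_{1,\omega}\,p_{-1,\omega}}=\rho_\omega\,p_{0,\omega},\qquad\rho_\omega=\exp\Big(-\frac12\sum_i\frac{g_i^2}{1+\omega z_i}\Big).$$
Write $\rho_\pm=\rho\pm\rho'$. Since $\sum g_i^2z_i\ge c\kappa$, we have $\rho'\ge c\kappa$.

The statistician may choose $t\in[-1,1]$, with loss $\frac12|\vartheta|e^{-\vartheta t}$, or abstain, with loss $\rho\mathbf 1_{\{\vartheta=0\}}$. All losses lie in $[0,2]$. We compare the integrands of the two Bayes risks, omitting the common prior factor $1/6$. At $(Z,\omega)$, abstaining costs $\rho p_{0,\omega}$. Choosing $t$ costs
$$\tfrac12\big(e^{-t}p_{1,\omega}+e^tp_{-1,\omega}\big)\ge\rho_\omega p_{0,\omega},$$
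with equality at $t_\omega=\sum_ig_iZ_i/(1+\omega z_i)$. An action that does not depend on $\omega$ therefore costs, summed over $\omega$, at least
$$\rho(p_{0,+}+p_{0,-})+\rho'\min\{0,\,p_{0,+}-p_{0,-}\}.$$
On the set $\mathcal Z=\{|t_-|\le1\}$, a statistician who sees $\omega$ can abstain if $\omega=1$ and choose $t_-$ otherwise. The total cost is then $\rho(p_{0,+}+p_{0,-})-\rho'p_{0,-}$. So the gain from seeing $\omega$ is at least $\rho'\min\{p_{0,+},p_{0,-}\}$ on $\mathcal Z$, and it is nonnegative elsewhere.

By Chebyshev's inequality, $\int_{\mathcal Z}p_{0,-}\ge1-2c_0^2\ge1/2$. Together with \eqref{hidden} this gives $\int_{\mathcal Z}\min\{p_{0,+},p_{0,-}\}\ge9/20$. Hence $\delta_1\ge c\kappa\ge c\ell^{-1/2}$, and \eqref{tensor} concludes.
\end{proof}

\subsection{Proofs of Theorems \ref{teo1}, \ref{teo2} and \ref{teo}}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{teo1}]
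The lower bound follows from Lemmas \ref{low0} and \ref{low1}. If $m<8$, Lemma \ref{low0} alone gives a positive constant.

For the upper bound we may assume that $\sqrt d\,m^{-\alpha}$ is smaller than a fixed constant. Then $m\ge4$ and $n=dm\le m^3$. Since $\Delta_n\le1/m$, removing the jumps by Lemma \ref{reduce}(i) costs at most $2m^3e^{-cm}\le C/m$. For a known volatility, $\Ee_n^\nu=\Ga(p)$ with $p_i=1/v_i$, and $|p_i-q_i|\le C\Delta_n^{2\gamma}$ by Lemma \ref{reduce}(iii). Lemma \ref{haar} with $\kappa_2=0$ gives $\delta(\Ga(p),\Ga(q))\le C\sqrt d\,\Delta_n^{2\gamma}$. Lemma \ref{reduce}(ii) and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo2}]
Recall that $1/k=\Delta_n^{2\gamma/(2\gamma+1)}$. If \eqref{regime} fails, the upper bound is trivial for $C\ge1/c_*$. Otherwise $n\le m^2$, removing the jumps costs at most $C/m$ as above, and Proposition \ref{upper} applies.

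If $m\ge k$, Lemmas \ref{low0}, \ref{low2} and \ref{low3} give lower bounds of orders $\sqrt d\,m^{-\alpha}$, $\sqrt d/k$ and $\sqrt n/m=\sqrt d\,m^{-1/2}$, each truncated at $1$. Their maximum has the stated order. If $m<k$ and $\gamma\le1/2$, then $k\le\Delta_n^{-1/2}\le\sqrt n$, and Lemma \ref{low3} gives $\Dl\ge c$. All the laws used have finite support in $\Sigma_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo}]
Here $\Delta_n=1/n$, $\sqrt d=n^{1/(4\alpha+2)}$ and $\sqrt d\,m^{-\alpha}=n^{1/2-\alpha}$. Part (1) follows from Theorem \ref{teo1}, which also shows that $\alpha>1/2$ is necessary in part (2).

Let $\alpha>1/2$. Then $\sqrt d\,m^{-\beta}\log^4n=n^{(1-2\alpha)/(4\alpha+2)}\log^4n\to0$. Also, $\sqrt d/k\to0$ exactly when $\frac{2\gamma}{2\gamma+1}>\frac1{4\alpha+2}$, that is, when $\gamma>\frac1{8\alpha+2}$. If this fails, then $\gamma<1/2$, and the lower bound of Theorem \ref{teo2} stays away from zero.
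\end{proof}

\appendix
\section{Proofs of two properties of the deficiency}

\begin{proof}[Proof of Property \ref{local}]
Fix a finitely supported prior $\pi$, a finite action space and a loss with values in $[0,1]$. Let $\mu\le\pi$ be a measure and $A$ an event determined by $Z$. Let $R_j(\mu,A)$ be the infimum, over rules in $\Pe_j$, of $\int\E_f[\mathbf 1_A\cdot\mathrm{loss}]\,\mu(df)$. The difference $\Gamma(\mu,A)=R_1(\mu,A)-R_2(\mu,A)$ is nonnegative. It is countably additive in $A$, because rules can be chosen separately on disjoint events.

For $z\in2\rho\Z$, let $A_z=\{z-\rho\le\hat\phi<z+\rho\}$ and let $\pi_z$ be the restriction of $\pi$ to $\{|\phi-z|\le2\rho\}$. Use on $A_z$ the rule of $\Pe_1$ that is optimal for $\pi_z$. This gives
$$\Gamma(\pi,A_z)\le\Gamma(\pi_z,A_z)+\int P_f(A_z)\,(\pi-\pi_z)(df).$$
The last terms have sum at most $\kappa$, since $A_z$ and $|\phi(f)-z|>2\rho$ together imply $|\hat\phi-\phi(f)|>\rho$. By nonnegativity, $\Gamma(\pi_z,A_z)$ is at most the value of $\Gamma(\pi_z,\cdot)$ on the whole sample space, which is at most $\pi_z(\F)\,\delta_z$. Finally $\sum_z\pi_z(\F)\le3$. Sum over $z$ and apply the randomization criterion.
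\end{proof}

\begin{proof}[Proof of Property \ref{product}]
By the randomization criterion and an affine change of the loss, there is a finite decision problem with loss in $[\frac14,\frac34]$ whose Bayes risks $p_1,p_2$ satisfy $p_1-p_2\ge\delta(\Pe_1,\Pe_2)/4$.

Let $x=\lfloor(R-1)p_2\rfloor$. Let $\Psi(l_1,\dots,l_R)$ be the probability that a sum of independent Bernoulli variables with parameters $l_1,\dots,l_R$ exceeds $x$. In the product experiment, take the product prior, one action per coordinate, and the loss obtained by applying $\Psi$ to the $R$ individual losses.

The function $\Psi$ is affine and nondecreasing in each variable, and the posterior is a product measure. So the coordinatewise Bayes rule is optimal, and by independence its risk in $\Pe_j^R$ is $\p(\mathrm{Bin}(R,p_j)>x)$. The two risks differ by
$$\int_{p_2}^{p_1}R\,\p\big(\mathrm{Bin}(R-1,t)=x\big)\,dt.$$
By Stirling's formula, the integrand is at least $c\sqrt R$ for $t\in[\frac14,\frac34]$ with $|t-p_2|\le R^{-1/2}$. The integral is thus at least $c\min\{1,\sqrt R\,(p_1-p_2)\}$.
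\end{proof}

\end{document}
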